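# A SHORT PROOF OF THE ENTROPY BOUNDS AND CONVERGENCE RATES FOR MIXTURES OF NORMAL DENSITIES

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorems of Ghosal and van der Vaart (2001) on entropy, maximum likelihood and Dirichlet posteriors for normal mixtures whose scales lie in a compact interval. Rounding the Taylor coefficients of the densities gives one covering for all location and location-scale mixtures. Markov's inequality turns this covering into a uniform bound on the likelihood ratio, which controls both the maximum likelihood estimator (MLE) and the posterior. No chaining, tests or Kullback–Leibler estimates are used. The Hellinger rate is $(\log n)/\sqrt n$ in every case, and no upper bound on the tails of the base measure is needed. A separate volume argument sharpens the rate of the MLE to $\sqrt{(\log n)/n}$.

*AMS subject classifications.* Primary 62G07, 62G20.

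*Key words and phrases.* Bracketing entropy, Cauchy's estimate, Dirichlet process, likelihood ratio, normal mixture, posterior contraction.

**1. Introduction.** Normal mixtures are a standard model for a smooth density. They can be fitted by maximizing the likelihood or by placing a Dirichlet process prior on the mixing distribution. Ghosal and van der Vaart (2001), referred to below as GV, proved that both methods converge at a Hellinger rate $(\log n)^\kappa/\sqrt n$ when the true density is a light-tailed normal mixture and the scales are confined to a compact interval.

Their proof approximates every mixing distribution by a discrete one and discretizes its atoms and weights to bound the entropy. It then calls on the chaining inequality of Wong and Shen (1995) and the posterior rate theorem of Ghosal, Ghosh and van der Vaart (2000). The last step needs a sieve of high prior probability and a comparison of Kullback–Leibler divergence with Hellinger distance. Three mixture models are treated in turn, and $\kappa\ge1$ varies with the model, the sieve and the base measure.

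For maximum likelihood, the most direct later proof known to us is that of Zhang (2009), for location mixtures with known scale. He avoids chaining by covering the densities on a bounded interval at a single resolution and applying Markov's inequality to the square root of the likelihood ratio. His covering still comes from matching moments and discretizing mixing distributions. Observations outside the interval are handled by a separate moment inequality, which also allows heavy tails.

On the Bayesian side, Walker, Lijoi and Prünster (2007) lowered $\kappa$ to 1 for location mixtures with a normal base measure, building on the entropy and prior estimates of GV. The treatment in Ghosal and van der Vaart [(2017), Theorem 9.9] uses a sieve, Kullback–Leibler neighborhoods and the general rate theorem; see also Shen, Tokdar and Ghosal (2013).

In this article we derive all the entropy and rate theorems of GV for normal mixtures from two elementary lemmas. Lemma 3.1 applies Cauchy's estimate to the mixture density. It does not involve the form of the mixing distribution, so it serves the three models at once. Lemma A.1 bounds from below the joint density of the first stick-breaking weights. Two further observations remove the rest of the machinery. First, a majorant of a set of densities need not be integrable to be useful in Markov's inequality, so distant observations and distant atoms need no separate treatment. Second, the logarithm of the prior mass depends only logarithmically on the radius, so an $L_1$-ball of radius $n^{-3}$ can replace the Kullback–Leibler neighborhood.

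The conclusions are somewhat stronger than the original ones. We get $\kappa=1$ throughout, and the posterior converges almost surely. For general location-scale mixtures with a base measure that is normal in the location, GV have $\kappa=7/2$.

Most of the devices have a history. Rounding Taylor coefficients goes back to Kolmogorov and Tihomirov (1961). The single-resolution likelihood bound follows Zhang (2009). Carathéodory's theorem is used as in GV, though only at the true density. Shen and Wasserman (2001) bounded the numerator of the posterior by a supremum of likelihood ratios, and Bariletto and Walker (2026) use this route to obtain consistency without tail conditions on the base measure. The use of small $L_1$-balls for the denominator is due to Le Cam (1973). Stick-breaking estimates of prior mass appear in Scricciolo (2014).

The paper is arranged as follows. Section 2 fixes notation. Sections 3, 4 and 5 treat entropy, maximum likelihood and the posterior. Together with the Appendix, they form the whole proof of the main results. Section 6 covers varying base measures and the sharper rate for the MLE.

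**2. Notation and preliminaries.** After a change of units, which affects only constants, the scales lie in $[1,\bar\sigma]$. For $\theta=(z,\sigma)\in\Theta=\mathbb R\times[1,\bar\sigma]$, let $\phi_\theta$ be the $N(z,\sigma^2)$ density. Let $\mathcal P$ be the class of all densities

$$p_H=\int\phi_\theta\,dH(\theta),$$

where $H$ is a probability measure on $\Theta$. This class is convex and translation invariant, and its members satisfy $0<p<1$. The three models of GV are

$$\text{(I) } H=F\times\delta_\sigma,\qquad \text{(II) } H=F\times G,\qquad \text{(III) } H\text{ arbitrary}.$$

The observations $X_1,X_2,\dots$ are independent with density $p_0=p_{H_0}$. We write $P_0$ and $E_0$ for probability and expectation. In models I and II, $H_0=F_0\times G_0$, with $G_0=\delta_{\sigma_0}$ in model I. The letters $c$ and $C$ denote positive constants that may change between occurrences, and $\lesssim$ means inequality up to such a constant.

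We assume throughout that $H_0(|z|>t)\lesssim e^{-ct^2}$, which includes the case of compact support. Then

$$p_0(x)\le H_0(|z|>|x|/2)+e^{-x^2/(8\bar\sigma^2)}\lesssim e^{-cx^2}.\tag{2.1}$$

The Hellinger distance is $d(f,g)=\|\sqrt f-\sqrt g\|_2$. Its square is convex in each argument and is at most $\|f-g\|_1$. For densities, $\int\sqrt{fg}=1-d^2(f,g)/2$ and $\|f-g\|_1=2\int(f-g)_+$. Covering and bracketing numbers are denoted by $N$ and $N_{[\,]}$.

For a nonnegative function $u$, put

$$R_n(u)=\prod_{i=1}^n\frac{u(X_i)}{p_0(X_i)}.$$

If $p$ is a density, then replacing one factor at a time gives

$$E_0|R_n(p)-1|=\|p^{\otimes n}-p_0^{\otimes n}\|_1\le n\|p-p_0\|_1.\tag{2.2}$$

We use the maximum norm on $\mathbb R^2$. The derivatives of $\phi_\theta$ in $z$ and $\sigma$ have $L_1$-norms at most 1 and 2, so

$$\|\phi_\theta-\phi_{\theta'}\|_1\le3|\theta-\theta'|.\tag{2.3}$$

Besides Cauchy's estimate, we quote two classical facts.

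*Carathéodory's theorem.* The mean of a probability measure on a compact set $S\subset\mathbb R^k$ is a convex combination of at most $k+1$ points of $S$.

*Stick-breaking* [Sethuraman (1994)]. Let $\alpha$ be a measure of total mass $A\in(0,\infty)$. Let $V_j\sim\mathrm{Beta}(1,A)$ and $Z_j\sim\alpha/A$, $j\ge1$, all be independent, and put $W_j=V_j\prod_{i<j}(1-V_i)$. Then $\sum_jW_j\delta_{Z_j}$ has the law $D_\alpha$ of the Dirichlet process with base measure $\alpha$.

**3. Entropy bounds.** Let $\mathcal P_a$ consist of the $p_H$ with $H$ supported in $[-a,a]\times[1,\bar\sigma]$.

**THEOREM 3.1.** *Fix $L>0$ and $\gamma\ge\frac12$. If $0<\varepsilon<\frac12$ and $a\le L(\log\frac1\varepsilon)^\gamma$, then each of*

$$\log N(\varepsilon,\mathcal P_a,\|\cdot\|_\infty),\qquad\log N_{[\,]}(\varepsilon,\mathcal P_a,\|\cdot\|_1),\qquad\log N_{[\,]}(\varepsilon,\mathcal P_a,d)$$

*is at most a constant times $(\log\frac1\varepsilon)^{\gamma+3/2}$.*

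Since $\gamma+\frac32\le2\gamma+1\le4\gamma+1$, this contains Theorems 3.1–3.3 of GV.

The proof rests on the fact that, on $I_m=[-\sqrt m,\sqrt m]$, every mixture is within $e^{-m}$ of a polynomial of degree less than $5m$. For an integer $m\ge1$, put

$$\tau_j(p)=\frac{m^{j/2}p^{(j)}(0)}{j!},\qquad\tau(p)=(\tau_j(p))_{0\le j<5m},\qquad T_p(x)=\sum_{j<5m}\tau_j(p)\Big(\frac{x}{\sqrt m}\Big)^j.$$

Let $g_m$ equal $3e^{-m}$ on $I_m$ and 1 elsewhere.

**LEMMA 3.1.** *Every $p\in\mathcal P$ satisfies $|p-T_p|\le e^{-m}$ on $I_m$. Moreover, $\mathcal P$ can be partitioned into at most $e^{35m^2}$ cells such that $|p-q|\le g_m$ whenever $p$ and $q$ share a cell.*

PROOF. For real $x$ and $y$,

$$|\phi_\theta(x+iy)|=\phi_\theta(x)e^{y^2/(2\sigma^2)}\le\tfrac12e^{y^2/2}.$$

Hence $p$ extends to an entire function obeying the same bound. As $e^2/2<4$, Cauchy's estimate on the circle of radius $e\sqrt m$ gives $|\tau_j(p)|\le\frac12e^{4m-j}$ for all $j$. Summing over $j\ge5m$ proves the first assertion.

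Now classify $p$ by the $5m$ integers $\lfloor5me^m\tau_j(p)\rfloor$, $j<5m$. Each takes at most $5me^{5m}+2\le e^{7m}$ values. If $p$ and $q$ give the same integers, then $|T_p-T_q|\le e^{-m}$ on $I_m$, so $|p-q|\le3e^{-m}$ there. Elsewhere $|p-q|\le1$. $\square$

PROOF OF THEOREM 3.1. Cover $J=[-a-\sqrt m,a+\sqrt m]$ by $r=\lceil a/\sqrt m\rceil+1$ translates of $I_m$. Apply Lemma 3.1 on each translate and take the common refinement of the partitions. This splits $\mathcal P_a$ into at most $e^{35rm^2}$ classes, within each of which the densities differ by at most $3e^{-m}$ on $J$. Off $J$, all members of $\mathcal P_a$ are bounded by $\exp\{-(|x|-a)^2/(2\bar\sigma^2)\}$. The pointwise infimum $l$ and supremum $u$ of a class therefore satisfy

$$\|u-l\|_\infty+\|u-l\|_1\lesssim(a+\sqrt m)e^{-m}+e^{-m/(2\bar\sigma^2)}.$$

Take $m=\lceil K\log\frac1\varepsilon\rceil$ with $K$ large. The left side is then less than $\varepsilon^2$, so $[l,u]$ has size less than $\varepsilon$ in all three metrics. Finally, $rm^2\lesssim(\log\frac1\varepsilon)^{\gamma+3/2}$. $\square$

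**4. Maximum likelihood and sieves.** Put $\varepsilon_n=(\log n)/\sqrt n$. The next theorem concerns the whole class $\mathcal P$, with no restriction on the locations.

**THEOREM 4.1.** *For all $n\ge2$ and $\varepsilon>0$,*

$$P_0\Big(\sup_{p\in\mathcal P:\,d(p,p_0)\ge\varepsilon}R_n(p)\ge e^{-n\varepsilon^2/2}\Big)\le\exp\{C(\log n)^2-n\varepsilon^2/4\}.\tag{4.1}$$

*Consequently, if $M$ is large and $\hat p$ is an MLE over any subset of $\mathcal P$ containing $p_0$, then*

$$P_0\big(d(\hat p,p_0)>M\varepsilon_n\big)\le e^{-(\log n)^2},\tag{4.2}$$

*and $d(\hat p,p_0)=O(\varepsilon_n)$ almost surely.*

This contains Theorem 4.1 of GV for all three models, however fast their bound $a$ on the locations grows. The supremum in (4.1) is measurable because it is lower semicontinuous in the observations.

PROOF. By (2.1),

$$\int\sqrt{g_mp_0}\le\sqrt3\,e^{-m/2}\int\sqrt{p_0}+\int_{I_m^c}\sqrt{p_0}\lesssim e^{-cm}.$$

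Take $m=\lceil K\log n\rceil$, with $K$ so large that the left side is at most $1/n$. If $q\in\mathcal P$ and $0\le u\le q+g_m$, then $\sqrt u\le\sqrt q+\sqrt{g_m}$, and hence

$$E_0R_n(u)^{1/2}=\Big(\int\sqrt{up_0}\Big)^n\le\Big(1-\frac{d^2(q,p_0)}2+\frac1n\Big)^n\le e^{1-nd^2(q,p_0)/2}.\tag{4.3}$$

In each cell of Lemma 3.1 that meets $\{p:d(p,p_0)\ge\varepsilon\}$, choose $q$ in the intersection. The whole cell lies below $q+g_m$. By (4.3) and Markov's inequality,

$$P_0\big(R_n(q+g_m)\ge e^{-n\varepsilon^2/2}\big)\le e^{1-n\varepsilon^2/4}.$$

Summing over at most $e^{35m^2}$ cells gives (4.1). Since $R_n(\hat p)\ge1$, the choice $\varepsilon=M\varepsilon_n$ gives (4.2). The last assertion follows from the Borel–Cantelli lemma. $\square$

We turn to sieves, which need not contain $p_0$. In each model, let $\hat p_k$ maximize the likelihood over the mixtures whose locations lie in $[-a,a]$ and in which $F$, $G$ or $H$, as applicable, have at most $k$ atoms each. The following result contains Theorem 4.2 of GV.

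**THEOREM 4.2.** *There are constants $C$ and $M$ with the following property. If $k\ge C\log n$, and either $H_0(|z|>a)=0$ or $a\ge C\sqrt{\log n}$, then*

$$P_0\big(d(\hat p_k,p_0)>M\varepsilon_n\big)\lesssim n^{-2}.$$

All that is needed is one member of the sieve close to $p_0$ in $L_1$. The same approximation will serve for the posterior.

**LEMMA 4.1.** *For every large $m$ there is a probability measure $H^*$ with at most $5m+1$ atoms such that*

$$\|p_{H^*}-p_0\|_1\lesssim e^{-cm}.$$

*If $H_0=F_0\times G_0$, one may instead take $H^*=F^*\times G^*$, with at most $5m+1$ atoms in each factor. The atoms of each starred measure have norm at most $\sqrt m$ and lie in the support of the corresponding true measure.*

PROOF. Let $m\ge\bar\sigma^2$ be large, and let $H'$ be $H_0$ conditioned on $|z|\le\sqrt m$. Conditioning preserves the product form, and

$$\|p_{H'}-p_0\|_\infty\le H_0(|z|>\sqrt m)\lesssim e^{-cm}.$$

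The vector $\tau(p_{H'})=\int\tau(\phi_\theta)\,dH'(\theta)\in\mathbb R^{5m}$ is the mean of a continuous function on the compact support of $H'$. Carathéodory's theorem gives $H^*$, on at most $5m+1$ points of that support, with $\tau(p_{H^*})=\tau(p_{H'})$. For a product measure, apply the theorem to each factor in turn, holding the other fixed.

By Lemma 3.1, $|p_{H^*}-p_{H'}|\le2e^{-m}$ on $I_m$. Therefore

$$\|p_0-p_{H^*}\|_1=2\int(p_0-p_{H^*})_+\lesssim\sqrt m\,e^{-cm}+\int_{I_m^c}p_0,$$

and (2.1) completes the proof. $\square$

PROOF OF THEOREM 4.2. Take $m=\lceil K\log n\rceil$ with $K$ so large that $\|p_{H^*}-p_0\|_1\le n^{-3}$. For large $C$, the sieve contains $p_{H^*}$. By (2.2) and Markov's inequality, $R_n(\hat p_k)\ge R_n(p_{H^*})\ge\frac12$ except with probability $2n^{-2}$. Now apply (4.1) with $\varepsilon=M\varepsilon_n$. $\square$

**5. Posterior convergence: All three models.** The priors $\Pi$ are those of GV. In model I, $F\sim D_\alpha$ and $\sigma\sim\beta$ are independent. In model II, $F\sim D_\alpha$ and $G\sim D_\beta$ are independent. In both, $\alpha$ is a measure on $\mathbb R$ and $\beta$ is a measure on $[1,\bar\sigma]$. In model III, $H\sim D_\alpha$ for a measure $\alpha$ on $\Theta$.

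Call a measure $\nu$ *thick at* a probability measure $Q$ if, for some $b>0$ and all large $m$,

$$\nu\{t':|t'-t|\le e^{-m}\}\ge e^{-bm}\quad\text{for all }t\in\operatorname{supp}Q\text{ with }|t|\le\sqrt m.\tag{5.1}$$

**THEOREM 5.1.** *In models I and II, suppose that $\alpha$ is thick at $F_0$ and $\beta$ is thick at $G_0$. In model III, suppose that $\alpha$ is thick at $H_0$. Then, for large $M$,*

$$\Pi\Big(p:d(p,p_0)>M\frac{\log n}{\sqrt n}\ \Big|\ X_1,\dots,X_n\Big)\to0\quad\text{almost surely}.$$

**REMARK 5.1.** Condition (5.1) holds if $Q$ has compact support contained in a nondegenerate interval or rectangle on which $\nu$ has a positive continuous density. It holds for every $Q$ on $\mathbb R$ if $\nu$ is a multiple of a normal law, whose density is at least $e^{-Cm}$ on $[-\sqrt m-1,\sqrt m+1]$. Thus Theorem 5.1 contains Theorems 5.1, 5.2, 6.1 and 6.2 of GV.

Inequality (4.1) already bounds the numerator of the posterior, whatever the prior. The next lemma will bound the denominator.

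**LEMMA 5.1.** *Under the conditions of Theorem 5.1, the set $U_n=\{p\in\mathcal P:\|p-p_0\|_1\le n^{-3}\}$ satisfies $\Pi(U_n)\ge e^{-C(\log n)^2}$ for all large $n$.*

PROOF. Take $H^*$ from Lemma 4.1, in product form for models I and II, and put $\eta=e^{-m}$. Apply Lemma A.1 to each Dirichlet process in the prior, using the weights of the corresponding starred measure and the closed balls of radius $\eta$ around its atoms. By (5.1), a process whose base measure has mass $A$ satisfies the event of that lemma with probability at least

$$e^{-Am}\Big(\frac{e^{-(b+1)m}}{5m+1}\Big)^{5m+1}\ge e^{-Cm^2}.\tag{5.2}$$

In model I, require also $|\sigma-\sigma_0|\le\eta$, which has probability at least $e^{-bm}$. By independence, the required events occur together with probability at least $e^{-Cm^2}$.

When they do, $H\ge(1-4\eta)\tilde H$, where $\tilde H$ is obtained from $H^*$ by moving each atom by at most $\eta$. Then $p_H\ge(1-4\eta)p_{\tilde H}$, so $\|p_H-p_{\tilde H}\|_1\le8\eta$. By (2.3), $\|p_{\tilde H}-p_{H^*}\|_1\le3\eta$. Hence $\|p_H-p_0\|_1\lesssim e^{-cm}$, and it remains to take $m=\lceil K\log n\rceil$ with $K$ large. $\square$

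PROOF OF THEOREM 5.1. By (2.2) and Fubini's theorem,

$$E_0\Big|\frac1{\Pi(U_n)}\int_{U_n}R_n\,d\Pi-1\Big|\le n^{-2}.$$

So $\int R_n\,d\Pi\ge\Pi(U_n)/2$ except with probability $2n^{-2}$. Combine this with Lemma 5.1 and (4.1). For large $M$ and $n$, outside an event of probability at most $2n^{-2}+e^{-(\log n)^2}$,

$$\Pi\big(d(p,p_0)>M\varepsilon_n\mid X_1,\dots,X_n\big)=\frac{\int_{d(p,p_0)>M\varepsilon_n}R_n\,d\Pi}{\int R_n\,d\Pi}\le2e^{(C-M^2/2)(\log n)^2}.\tag{5.3}$$

Choose $M^2>2C$ and apply the Borel–Cantelli lemma. $\square$

**COROLLARY 5.1.** *Under the same conditions, the posterior mean $\bar p_n$ satisfies $d(\bar p_n,p_0)=O(\varepsilon_n)$ almost surely.*

PROOF. By convexity, $d^2(\bar p_n,p_0)$ is at most $M^2\varepsilon_n^2$ plus twice the left side of (5.3). $\square$

**6. Extensions and refinements.** The prior entered the proof only through Lemma 5.1, so it can be varied at little cost.

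**THEOREM 6.1.** *In Theorem 5.1, let $\alpha$ depend on $n$ and on a random hyperparameter, which in models I and II is independent of $\sigma$ or $G$. Suppose that, on a set of hyperparameters whose prior probability is bounded away from zero, $\alpha$ has mass at most $C\log n$ and satisfies (5.1) uniformly in $n$ and the hyperparameter. Then the conclusion of Theorem 5.1 holds.*

PROOF. For $m=\lceil K\log n\rceil$ we have $Am\lesssim m^2$, so (5.2) holds uniformly on that set. Integrating over the set gives Lemma 5.1. $\square$

This contains Theorems 7.1–7.3 of GV. For the last of these, restrict the mean and variance of the normal base measure to a compact subset of $\mathbb R\times(0,\infty)$ of positive prior probability.

GV also raised the possibility of lowering the power of the logarithm. For location mixtures with known scale, the rate $\sqrt{(\log n)/n}$ for the MLE was obtained by Chen and Wu (2026) under a support constraint. Hundrieser and Manole (2026) obtained it for sub-Gaussian mixing distributions, and Wang and Li (2026) extended their result to higher dimensions. These proofs use polynomial approximation and local bracketing entropy. The rate matches the lower bound of Kim and Guntuboyina (2022) over a sub-Gaussian class. We show that it holds in all three models and needs no brackets.

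**THEOREM 6.2.** *For all $n\ge2$ and $\varepsilon>0$,*

$$P_0\Big(\sup_{p\in\mathcal P:\,d(p,p_0)\ge\varepsilon}R_n(p)\ge e^{-n\varepsilon^2/68}\Big)\le\exp\{C\log n-n\varepsilon^2/68\}.\tag{6.1}$$

*Hence, for large $M$, the estimators of Theorems 4.1 and 4.2 are within Hellinger distance $M\sqrt{(\log n)/n}$ of $p_0$ except with probability $O(n^{-2})$.*

The idea is to bound a concave function at a point by its average over a small copy of its domain. A similar volume comparison was used for portfolios by Blum and Kalai (1999). Averaging a density with $p_0$ is a device of Birgé and Massart (1993). For related bounds on local entropy in terms of dimension, see Compton et al. (2026).

PROOF. Take $m$ as in the proof of Theorem 4.1. We may assume $n\varepsilon^2\ge1120m$, since otherwise (6.1) is trivial for large $C$.

Let $u_p$ equal $T_p+e^{-m}$ on $I_m$ and 1 elsewhere. Then $p\le u_p\le p+g_m$, and $u_p$ is an affine function of $\tau(p)$. Thus

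$$\ell(\tau(p))=\tfrac12\log R_n(u_p)$$

defines a random concave function $\ell$ on $\tau(\mathcal P)$, with $\ell(\tau(p))\ge\frac12\log R_n(p)$.

Let $\mathcal B=\{q\in\mathcal P:d(q,p_0)\le\varepsilon\}$. The set $Y=\tau(\mathcal B)$ is bounded and convex, of dimension at most $5m$. Let $\mu$ be the uniform distribution on $Y$, relative to its affine hull. Write $\bar q=(q+p_0)/2$ and $\bar y=(y+\tau(p_0))/2$, and put

$$Y_1=\{y\in Y:E_0e^{\ell(y)}\le e^{1-n\varepsilon^2/8}\},\qquad S_1=\int_{Y_1}e^{\ell(y)}d\mu(y),\qquad S_2=\int_Ye^{-\ell(\bar y)}d\mu(y).$$

By definition, $E_0S_1\le e^{1-n\varepsilon^2/8}$. For $q\in\mathcal B$, the function $r=(\bar q/p_0)^{1/2}$ is at least $2^{-1/2}$. The identity $1/r=1+(1-r)+(1-r)^2/r$ therefore gives

$$\int\frac{p_0}r\le1+\big(\tfrac12+\sqrt2\big)d^2(\bar q,p_0)\le1+\varepsilon^2.$$

As $u_{\bar q}\ge\bar q$, it follows that $E_0S_2\le e^{n\varepsilon^2}$. Set $\lambda=n\varepsilon^2/68$. By Markov's inequality, except with probability $4e^{-\lambda}$,

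$$S_1\le e^{\lambda-n\varepsilon^2/8},\qquad S_2\le e^{\lambda+n\varepsilon^2}.\tag{6.2}$$

Now let $p\in\mathcal P$ satisfy $d(p,p_0)=\varepsilon$. For $q\in\mathcal B$, the density $w=(15p+\bar q)/16$ lies in $\mathcal B$, and

$$d^2(w,p)\le d^2(\bar q,p)/16\le\varepsilon^2/4.$$

Hence $d(w,p_0)\ge\varepsilon/2$, and $\tau(w)\in Y_1$ by (4.3). In other words, $h(y)=(15\tau(p)+\bar y)/16$ maps $Y$ into $Y_1$. Since $h$ is a homothety of ratio $1/32$, we have $\int e^{\ell\circ h}d\mu\le32^{5m}S_1$.

Concavity gives $15\ell(\tau(p))\le16\ell(h(y))-\ell(\bar y)$. Integrate over $\mu$ and apply Jensen's inequality to both terms. On the event (6.2), simultaneously for all such $p$,

$$\tfrac{15}2\log R_n(p)\le16\log(32^{5m}S_1)+\log S_2\le280m+17\lambda-n\varepsilon^2\le-\tfrac12n\varepsilon^2.$$

Thus $\log R_n\le-n\varepsilon^2/15$ on the sphere of radius $\varepsilon$.

If $d(p,p_0)>\varepsilon$, then $tp+(1-t)p_0$ lies on that sphere for some $t\in(0,1)$. Since $\log R_n$ is concave and vanishes at $p_0$, we get $t\log R_n(p)\le-n\varepsilon^2/15$, so the same bound holds at $p$. This proves (6.1). The last assertion follows because the estimators have $R_n\ge\frac12$ except with probability $2n^{-2}$. $\square$

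## APPENDIX

The following estimate requires neither disjoint sets nor a lower bound on the weights.

**LEMMA A.1.** *Let $F=\sum_jW_j\delta_{Z_j}\sim D_\alpha$ be as in Section 2, where $\alpha$ has total mass $A$. Let $(w_1,\dots,w_k)$ be a probability vector, let $B_1,\dots,B_k$ be measurable sets, and let $0<\eta<\frac12$. With probability at least*

$$\eta^A\prod_{j=1}^k\frac{\eta\,\alpha(B_j)}k,$$

*we have $Z_j\in B_j$ for all $j\le k$ and $F\ge(1-2\eta)\sum_{j\le k}w_j\delta_{Z_j}$.*

PROOF. The vector $(V_1,\dots,V_k)$ has density $A^k\prod_j(1-v_j)^{A-1}$. The triangular map $y_j=v_j\prod_{i<j}(1-v_i)$ is a bijection from $(0,1)^k$ onto $\{y:y_j>0,\ \sum_jy_j<1\}$. Its Jacobian is at most 1, and $\prod_j(1-v_j)=1-\sum_jy_j$. Hence $(W_1,\dots,W_k)$ has density at least $A^k(1-\sum_jy_j)^A$ on this set.

On the cube

$$0<y_j-(1-2\eta)w_j<\eta/k,\qquad j=1,\dots,k,$$

we have $1-\sum_jy_j>\eta$. So the weights fall in the cube with probability at least $A^k\eta^A(\eta/k)^k$. Independently, $Z_j\in B_j$ for all $j\le k$ with probability $A^{-k}\prod_j\alpha(B_j)$. Multiplying gives the result. $\square$

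## REFERENCES

BARILETTO, N. and WALKER, S. G. (2026). Posterior consistency of infinite Gaussian mixtures with Kullback–Leibler support. arXiv:2612.37389.

BIRGÉ, L. and MASSART, P. (1993). Rates of convergence for minimum contrast estimators. *Probab. Theory Related Fields* **97** 113–150.

BLUM, A. and KALAI, A. (1999). Universal portfolios with and without transaction costs. *Machine Learning* **35** 193–205.

CHEN, J. and WU, Y. (2026). Sharp regret-Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.

COMPTON, S., LUGOSI, G., MOURTADA, J., QIAN, J. and ZHIVOTOVSKIY, N. (2026). Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142.

GHOSAL, S., GHOSH, J. K. and VAN DER VAART, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* **28** 500–531.

GHOSAL, S. and VAN DER VAART, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* **29** 1233–1263.

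GHOSAL, S. and VAN DER VAART, A. W. (2017). *Fundamentals of Nonparametric Bayesian Inference.* Cambridge Univ. Press.

HUNDRIESER, S. and MANOLE, T. (2026). Preprint, Theorem 1.1(i), as reported in Wang and Li (2026).

KIM, A. K. H. and GUNTUBOYINA, A. (2022). Minimax bounds for estimating multivariate Gaussian location mixtures. *Electron. J. Statist.* **16** 1461–1484.

KOLMOGOROV, A. N. and TIHOMIROV, V. M. (1961). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Amer. Math. Soc. Transl. Ser. 2* **17** 277–364.

LE CAM, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* **1** 38–53.

SCRICCIOLO, C. (2014). Adaptive Bayesian density estimation in $L^p$-metrics with Pitman–Yor or normalized inverse-Gaussian process kernel mixtures. *Bayesian Anal.* **9** 475–520.

SETHURAMAN, J. (1994). A constructive definition of Dirichlet priors. *Statist. Sinica* **4** 639–650.

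SHEN, W., TOKDAR, S. T. and GHOSAL, S. (2013). Adaptive Bayesian multivariate density estimation with Dirichlet mixtures. *Biometrika* **100** 623–640.

SHEN, X. and WASSERMAN, L. (2001). Rates of convergence of posterior distributions. *Ann. Statist.* **29** 687–714.

WALKER, S. G., LIJOI, A. and PRÜNSTER, I. (2007). On rates of convergence for posterior distributions in infinite-dimensional models. *Ann. Statist.* **35** 738–746.

WANG, X. and LI, Z. (2026). Sharp Hellinger risk of the multivariate Gaussian NPMLE. arXiv:2611.31728.

WONG, W. H. and SHEN, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.* **23** 339–362.

ZHANG, C.-H. (2009). Generalized maximum likelihood estimation of normal mixture densities. *Statist. Sinica* **19** 1297–1318.
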